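\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage[margin=0.9in]{geometry}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tnorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\title{A square-root penalty barrier for low-communication preconditioners of a quadratic HDG discretization of the time-dependent Stokes equations on tetrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how far the preconditioner of Henr\'iquez, Lee, and Rhebergen for a statically condensed hybridizable discontinuous Galerkin (HDG) discretization of the time-dependent Stokes equations can be improved with respect to the penalty parameter $\eta$. For fixed polynomial degree and quasi-uniform meshes we determine the exact order of its condition number. After one weight is changed, MINRES needs $O(\sqrt\Lambda)$ iterations per digit, where $\Lambda=1+\nu\eta/(\nu+\tau h^2)$, $\nu$ is the viscosity, and $\tau$ is the inverse time step. We then prove a matching lower bound, up to logarithmic factors, for quadratic elements in three dimensions and $\eta\lesssim h^{-2}$. It concerns a family of uniformly shape-regular meshes of a cube divided between two processors. If the setup of a linear solver exchanges polylogarithmically many bits per interface unknown, and the solver halves the error on every mesh of the family, then it needs $\sqrt\Lambda/\operatorname{polylog}(1/h)$ exchanges of data. No block or multilevel structure is assumed, and arithmetic is free.
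\end{abstract}

\section{Introduction}

Each step of an implicit scheme for viscous incompressible flow requires the solution of a Stokes problem with a reaction term. For conforming discretizations, the preconditioner of Cahouet and Chabard \cite{CC} solves this problem uniformly in the mesh size $h$, the viscosity $\nu$, and the inverse time step $\tau$; see \cite{MW,MSW}. The pressure-robust hybridizable discontinuous Galerkin (HDG) method of \cite{RW17} has a further parameter, the interior penalty $\eta$. It must exceed a threshold that depends on the polynomial degree and on the shape of the cells, and it is usually chosen with a safety margin.

Preconditioners for the statically condensed form of this method were analysed for steady flow in \cite{RW22,HLR25}. Henr\'iquez, Lee, and Rhebergen \cite{HLR26} treated the time-dependent problem and obtained bounds that are uniform in $h$, $\nu$, and $\tau$. Their bounds are not uniform in the penalty. The face-norm estimate \cite[Lemma 13]{HLR26} contains the factor $\eta^3$, and the inf-sup constant of \cite[Theorem 2]{HLR26} also depends on $\eta$. We ask how much of this dependence is due to the proof, how much to the preconditioner, and how much to the linear system itself.

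After static condensation the penalty acts like a grad-div parameter. Robust multigrid methods for such parameters are known when the divergence-free fields have a stable local decomposition \cite{Sch,LWXZ,FMSW}. The lack of such a decomposition does not exclude other methods. Conversely, general lower bounds for linear solvers concern matrices that can be chosen freely. This is the case for bounds on matrix--vector products \cite{DEM} and on communication \cite{AS,VWW}. Kyng and Zhang \cite{KZ} encode general linear systems in trusses and obtain conditional hardness results. We are not aware of an unconditional bound of the kind proved here for quadratic elements on shape-regular tetrahedral meshes with constant coefficients.

We obtain three results. The first is the exact order of the condition number of the preconditioner of \cite{HLR26}, for each fixed degree $k$ and on every quasi-uniform mesh with an interior vertex (Theorem~\ref{thm:sharp}). Its worst case is $\eta$ for $k\ge2$ and $\eta^2$ for $k=1$. When the penalty is removed from the pressure Laplacian, MINRES needs $O(\sqrt\Lambda)$ iterations per digit, where
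\begin{equation}\label{eq:Lambda}
\Lambda:=1+\frac{\nu\eta}{\nu+\tau h^2}.
\end{equation}
The second is a construction of tetrahedral meshes on which divergence-free quadratic velocities carry out prescribed products of orthogonal matrices (Theorem~\ref{thm:embed}). The matrices are stored in small displacements of vertices. The third and main result is that $\sqrt\Lambda$ is optimal on these meshes, up to logarithms, among linear solvers with little setup communication (Theorem~\ref{thm:lower}). It holds for $k=2$ and $d=3$, which is the setting of the three-dimensional experiments in \cite{HLR26}, and for $\eta\lesssim h^{-2}$. It applies to convergence estimates that are valid on all meshes of the family, as are those of \cite{MW,HLR26}.

Section~\ref{s:frame} defines the class of solvers and proves an algebraic lower bound. Section~\ref{s:hdg} recalls the discretization, and Section~\ref{s:sharp} analyses the preconditioner of \cite{HLR26}. The meshes are constructed in Section~\ref{s:mesh} and the main result is proved in Section~\ref{s:lower}. Section~\ref{s:concl} states what remains open.

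\section{General framework for lower bounds}\label{s:frame}

We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}_2$ for the spectral norm.

\subsection{Setup cost and depth}

Consider problems indexed by $\omega=(\omega_-,\omega_+)\in\mathcal P_-\times\mathcal P_+$. One processor knows $\omega_-$ and the other knows $\omega_+$. A matrix is \emph{one-sided} if it depends on $\omega_-$ only or on $\omega_+$ only.

\begin{definition}\label{def:depth}
A family of matrices $H(\omega)$ has \emph{setup cost} $b$, \emph{depth} $r\ge1$, and \emph{width} $w$ if $\mathcal P_-\times\mathcal P_+$ is a disjoint union of at most $2^b$ product sets, on each of which $H$ is a product of $r$ one-sided matrices with at most $w$ rows and columns.
\end{definition}

A deterministic setup phase that exchanges $b$ bits produces such a partition \cite{KN}. If the processors then apply a linear map using $r$ exchanges of vectors, the map has depth $O(r)$. The width bounds the length of the stored vectors, and the cost of forming the factors is not counted. Exact subdomain solves therefore have depth one, and so do arbitrary global operators that are independent of $\omega$.

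We will use the following composition rule. Suppose that a linear algorithm stores a bounded number of vectors and performs $j$ steps. Suppose that each step is a fixed linear combination, a multiplication by a one-sided matrix of size $O(w)$, or a multiplication by $H$. Stacking the vectors shows that the algorithm has setup cost $b$, depth $O(jr)$, and width $O(w)$.

\subsection{Interleaved products of orthogonal matrices}

Interleaved group products were studied in communication complexity by Gowers and Viola \cite{GV}, and rank bounds for matrix products go back to Nisan \cite{Nis}. We apply a rank bound in a large representation, so that it survives the setup phase.

\begin{theorem}\label{thm:prod}
Let $m\ge4$ and $T\ge2$ be even, let $J\ge1$, and set $\alpha:=m(m-2)/8$. Let $\omega$ range over all arrays $U_{j,s}\in SO(m)$, $1\le j\le T$, $1\le s\le J$, where $\omega_-$ contains the matrices with odd $j$ and $\omega_+$ those with even $j$. Set $W_s:=U_{T,s}\cdots U_{1,s}$. Suppose that a family with setup cost $b\le\alpha JT/2$, depth $r$, and width $w$ contains, in fixed positions, blocks $\widetilde W_s$ such that
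\[
\norm{\widetilde W_s-W_s}_2\le\frac1{4\alpha}\qquad\text{for all $s$ and $\omega$}.
\]
Then $(r+1)\log_2w\ge T/2$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Weyl's construction for the partition $(m/2-1,\dots,2,1)$ of $\alpha$ gives an $SO(m)$-invariant subspace of $(\mathbb R^m)^{\otimes\alpha}$ whose complexification is irreducible \cite[\S19.5]{FH}. Its highest weight is half the sum of the $2\alpha$ positive roots. By Weyl's dimension formula its dimension is $4^\alpha$. For any $m\times m$ matrix $Y$, let $\pi(Y)$ be the orthogonal compression of $Y^{\otimes\alpha}$ to this subspace.

The matrices $\Pi_j:=\bigotimes_s\pi(U_{j,s})$ belong to an absolutely irreducible orthogonal representation of $SO(m)^J$ of dimension $\mathcal N:=4^{\alpha J}$. Under Haar measure their entries are orthogonal in $L^2$, with squared norm $1/\mathcal N$. By Carath\'eodory's theorem, some finitely supported probability measure on $SO(m)^J$ has the same property. We use that measure, independently for each $j$.

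\textbf{Step 2.} Define
\[
F:=\bigotimes_s\pi(W_s)=\Pi_T\cdots\Pi_1,\qquad
\widetilde F:=\bigotimes_s\pi(\widetilde W_s).
\]
Regard them as kernels of operators from scalar functions of $\omega_+$ to matrix-valued functions of $\omega_-$, with the Frobenius inner product on matrices. For $I=(i_1,\dots,i_T)$ let
\[
X_I:=\sum_{i_0}e_{i_T}e_{i_0}^{\top}\prod_{j\text{ odd}}(\Pi_j)_{i_ji_{j-1}},\qquad
y_I:=\prod_{j\text{ even}}(\Pi_j)_{i_ji_{j-1}}.
\]
Then $F=\sum_IX_Iy_I$. Both families are orthogonal, with squared norms $\mathcal N^{1-T/2}$ and $\mathcal N^{-T/2}$. The operator norm of $F$ is therefore $\mathcal N^{(1-T)/2}$.

\textbf{Step 3.} On each product set, expanding the matrix product writes $\widetilde W_s$ as a sum of at most $R:=w^{r+1}$ terms $X(\omega_-)y(\omega_+)$ with scalar $y$. Hence $\widetilde F$ has rank at most $2^bR^{\alpha J}$. Moreover,
\[
\norm{\pi(\widetilde W_s)-\pi(W_s)}_2\le(1+\tfrac1{4\alpha})^\alpha-1<\tfrac13 .
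\]
Traces and Frobenius norms are multiplicative under tensor products, so the Hilbert--Schmidt inner product and norm satisfy
\[
(\widetilde F,F)_{HS}\ge(2/3)^J\mathcal N,\qquad
\norm{\widetilde F}_{HS}\le(4/3)^J\mathcal N^{1/2}.
\]
Since $(\widetilde F,F)_{HS}\le(\operatorname{rank}\widetilde F)^{1/2}\norm{\widetilde F}_{HS}\,\mathcal N^{(1-T)/2}$, the rank is at least $4^{-J}\mathcal N^T$. Thus
\[
b+\alpha J\log_2R\ge2J(\alpha T-1)\ge\alpha JT,
\]
and the assumption on $b$ gives $\log_2R\ge T/2$.
\end{proof}

\section{The time-dependent Stokes equations and their discretization}\label{s:hdg}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polytope. A backward Euler step has the form
\[
\tau u-\nu\Delta u+\nabla p=f,\quad\nabla\cdot u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\]
with constants $\nu,\tau>0$. Let $\Th$ be a shape-regular, quasi-uniform simplicial mesh with at least one interior vertex, and fix $k\ge1$. The spaces $V_h$ and $Q_h$ consist of discontinuous vector and scalar polynomials of degrees $k$ and $k-1$ on the cells. The spaces $\bar V_h$ and $\bar Q_h$ consist of vector and scalar polynomials of degree $k$ on the faces, with $\bar v=0$ on $\partial\Omega$ for $\bar v\in\bar V_h$. We work modulo constant pressures instead of imposing a zero mean.

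We write $\bv=(v,\bar v)$. Sums of integrals over cells and over cell boundaries are denoted by $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$, with norms $\norm\cdot$ and $\norm\cdot_\partial$. Constants in $\lesssim$ and $\simeq$ depend only on $k$, the shape of $\Omega$, and the mesh regularity. In particular, \emph{they do not depend on $\eta$}.

Define
\begin{align*}
d_h(\bu,\bv)&:=\tau(u,v)+\nu(\nabla u,\nabla v)+\nu\eta\langle h_K^{-1}(u-\bar u),v-\bar v\rangle\\
&\qquad-\nu\langle\nabla u\,n,v-\bar v\rangle-\nu\langle\nabla v\,n,u-\bar u\rangle,\\
b_h(v,\boldsymbol q)&:=-(q,\nabla\cdot v)+\langle\bar q,v\cdot n\rangle .
\end{align*}
The HDG method \cite{RW17,HLR26} seeks $(\bu,\boldsymbol p)$ such that, for all $(\bv,\boldsymbol q)$,
\begin{equation}\label{eq:hdg}
d_h(\bu,\bv)+b_h(v,\boldsymbol p)+b_h(u,\boldsymbol q)=(f,v).
\end{equation}
By the discrete trace inequality there is an $\eta_0\ge1$ such that, for $\eta\ge\eta_0$,
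\begin{equation}\label{eq:coer}
d_h(\bv,\bv)\simeq\tnorm{\bv}^2:=\tau\norm v^2+\nu\norm{\nabla v}^2+\nu\eta\norm{h_K^{-1/2}(v-\bar v)}_\partial^2 .
\end{equation}
We assume $\eta\ge\eta_0$ throughout.

Let $V_h^0\subset V_h$ consist of the fields that are divergence-free in each cell. We denote the quadratic form of a symmetric operator $Y$ by $Y[\cdot]$. Eliminating the cell unknowns from \eqref{eq:hdg} gives the reduced operator (cf.\ \cite[\S2]{RW22})
\[
S=\begin{bmatrix}A&B^\top\\B&-C\end{bmatrix},\qquad
S[\bar v,\bar q]=\min_{v\in V_h^0}\big(d_h(\bv,\bv)+2\langle\bar q,v\cdot n\rangle\big).
\]
Here $C\ge0$. With $Z:=C+BA^{-1}B^\top$ we have
\begin{equation}\label{eq:AZ}
A[\bar v]=\min_{v\in V_h^0}d_h(\bv,\bv),\qquad
Z[\bar q]=\sup_{\bv\in V_h^0\times\bar V_h}\frac{\langle\bar q,v\cdot n\rangle^2}{d_h(\bv,\bv)} .
\end{equation}

\section{Preconditioning: the exact dependence on the penalty}\label{s:sharp}

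\subsection{Face norms}

For $\gamma\ge1$ define
\begin{align*}
P^u[\bar v]&:=\min_{v\in V_h}\tnorm{\bv}^2,\qquad
M[\bar q]:=\norm{h_K^{1/2}\bar q}_\partial^2,\\
D_\gamma[\bar q]&:=\min_{q\in Q_h}\big(\norm{\nabla q}^2+\gamma\norm{h_K^{-1/2}(q-\bar q)}_\partial^2\big),\\
P^p_\gamma[\bar q]&:=\min_{\bar q=\bar q_1+\bar q_2}\big((\nu\eta)^{-1}M[\bar q_1]+\tau^{-1}D_\gamma[\bar q_2]\big),
\end{align*}
and let $\bar P_\gamma:=\diag(P^u,P^p_\gamma)$. Modulo constants, $(P^p_\gamma)^{-1}=\nu\eta M^{-1}+\tau D_\gamma^{-1}$. The preconditioner of \cite{HLR26} is $\bar P_\eta$. The variant $\bar P_1$ has the same cost.

Let $m_K(\bar q)$ be the mean of $\bar q$ on $\partial K$. The trace and Poincar\'e inequalities on a cell give
\[
D_1[\bar q]\simeq\norm{h_K^{-1/2}(\bar q-m_K(\bar q))}_\partial^2 .
\]
Set $h_*:=h$ if $k\ge2$ and $h_*:=\operatorname{diam}\Omega$ if $k=1$, and define
\[
\Theta:=\min\Big\{\eta,\;1+\frac{\tau h_*^2}{\nu\eta}\Big\}.
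\]

\subsection{Spectral bounds}

\begin{theorem}\label{thm:sharp}
The condition numbers satisfy
\[
\kappa(\bar P_\eta^{-1}S)\simeq\Lambda\Theta,\qquad\kappa(\bar P_1^{-1}S)\simeq\Lambda .
\]
The eigenvalues of $\bar P_1^{-1}S$ lie in $[-c_2,-c_1]\cup[c_1,c_2\Lambda]$ with $c_1,c_2\simeq1$. On any set of this form, some polynomial $\phi$ of degree $O(\sqrt\Lambda)$ with $\phi(0)=1$ satisfies $|\phi|\le1/2$. Hence MINRES preconditioned by $\bar P_1$ reduces the residual by a factor $\epsilon\le 1/2$ in $O(\sqrt\Lambda\log(1/\epsilon))$ iterations.
\end{theorem}

\begin{remark}
For $k\ge2$ we have $\Theta\le2$ if $\tau h^2\le\nu\eta$, and $\Lambda\le2$ otherwise. The worst case of $\kappa(\bar P_\eta^{-1}S)$ is thus of order $\eta$, and it occurs for both very large and very small time steps. For $k=1$ both factors can be of order $\eta$ at once. The preconditioner $\bar P_1$ is uniform in the penalty whenever $\tau h^2\gtrsim\nu\eta$.
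\end{remark}

The proof uses three lemmas. We abbreviate $\mu:=\nu\eta$. We need the uniform inf-sup condition of the continuous problem, which follows from the mapping properties of the Bogovski\u\i\ operator \cite{MSW,GHH}: for $q\in L^2(\Omega)$ and all $\mu,\tau>0$,
\begin{equation}\label{eq:msw}
\inf_{\substack{q=r_1+r_2\\ r_2\in H^1(\Omega)}}\big(\mu^{-1}\norm{r_1}^2+\tau^{-1}\norm{\nabla r_2}^2\big)
\lesssim\sup_{w\in[H_0^1(\Omega)]^d}\frac{(q,\nabla\cdot w)^2}{\tau\norm w^2+\mu\norm{\nabla w}^2}.
\end{equation}
For steady flow and a fixed penalty, the first lemma is \cite[Lemma 3.2]{RW22}.

\begin{lemma}\label{lem:Z}
$Z\simeq P_1^p$.
\end{lemma}

\begin{proof}
For $v\in V_h^0$ and $\bar q=\bar q_1+\bar q_2$,
\[
\langle\bar q,v\cdot n\rangle=\langle\bar q_1,(v-\bar v)\cdot n\rangle+\langle\bar q_2-m_K(\bar q_2),v\cdot n\rangle .
\]
The Cauchy--Schwarz and trace inequalities give $Z\lesssim P_1^p$.

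For the converse let $q_0|_K:=m_K(\bar q)$. The Brezzi--Douglas--Marini (BDM) degrees of freedom \cite{BBF} provide $v\in V_h^0$ with $v\cdot n=h_K^{-1}(\bar q-q_0)$ and $\norm v^2\lesssim D_1[\bar q]$. Using $(v,0)$ in \eqref{eq:AZ} gives
\begin{equation}\label{eq:local}
D_1[\bar q]\lesssim(\tau+\mu h^{-2})Z[\bar q].
\end{equation}

\textbf{Case 1 ($\tau h^2\ge\mu$).} Take $\bar q_2=\bar q$ and use \eqref{eq:local}.

\textbf{Case 2 ($\tau h^2<\mu$).} Now $h^2D_1[\bar q]\lesssim\mu Z[\bar q]$. For $w\in[H^1_0(\Omega)]^d$ let $v$ and $\bar v$ be its cell and face means. Then $v\in V_h^0$, $\tnorm{\bv}^2\lesssim\tau\norm w^2+\mu\norm{\nabla w}^2$, and
\[
(q_0,\nabla\cdot w)=\langle\bar q-q_0,(v-w)\cdot n\rangle-\langle\bar q,v\cdot n\rangle .
\]
The first term on the right is bounded by a multiple of $hD_1[\bar q]^{1/2}\norm{\nabla w}$. By \eqref{eq:msw}, $q_0=r_1+r_2$ with $\mu^{-1}\norm{r_1}^2+\tau^{-1}\norm{\nabla r_2}^2\lesssim Z[\bar q]$. Let $\bar q_2$ consist of the face means of $r_2$, so that $D_1[\bar q_2]\lesssim\norm{\nabla r_2}^2$. Since $q_0$ is the sum of the cell means of $r_1$ and $r_2$,
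\[
M[\bar q-\bar q_2]\lesssim h^2D_1[\bar q]+\norm{r_1}^2+h^2\norm{\nabla r_2}^2\lesssim\mu Z[\bar q].
\]
Thus $P_1^p[\bar q]\lesssim Z[\bar q]$.
\end{proof}

\begin{lemma}\label{lem:A}
$P^u\lesssim A$, and $\max_{\bar v}A[\bar v]/P^u[\bar v]\simeq\Lambda$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:coer} and \eqref{eq:AZ}. Given $\bv$, choose $w\in V_h$ with $\nabla\cdot w=\nabla\cdot v$ in each cell and $\norm w\lesssim h\norm{\nabla\cdot v}$. Then $(\tau+\nu h^{-2})\norm w^2\lesssim\tnorm{\bv}^2$, and so
\[
\tnorm{(w,0)}^2\lesssim(\tau+\mu h^{-2})\norm w^2\lesssim\Lambda\tnorm{\bv}^2 .
\]
Since $v-w\in V_h^0$, this proves $A\lesssim\Lambda P^u$.

Next let $\varphi$ be the hat function of an interior vertex, $K$ a cell in its support, and $a$ the unit vector along $\nabla\varphi|_K$. The trace $\bar v$ of $\varphi a$ satisfies $P^u[\bar v]\lesssim(\nu+\tau h^2)h^{d-2}$. For every $v\in V_h^0$ we have $\int_{\partial K}(\bar v-v)\cdot n\simeq h^{d-1}$. Hence $A[\bar v]\gtrsim\mu h^{d-2}$, which together with $A\gtrsim P^u$ completes the proof.
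\end{proof}

\begin{lemma}\label{lem:P}
$P_1^p\le P_\eta^p$, and $\max_{\bar q}P_\eta^p[\bar q]/P_1^p[\bar q]\simeq\Theta$.
\end{lemma}

\begin{proof}
From $D_1\le D_\eta\le\eta D_1$ we get $P_1^p\le P^p_\eta\le\eta P_1^p$. For each $\bar q_2$ there is an $\bar r$ with
\[
D_\eta[\bar r]\lesssim D_1[\bar q_2],\qquad M[\bar q_2-\bar r]\lesssim h_*^2D_1[\bar q_2].
\]
For $k\ge2$, take the trace of the continuous piecewise linear function obtained by averaging $m_K(\bar q_2)$ at the vertices. For $k=1$, take a constant and use the discrete Poincar\'e inequality \cite{Bre}. Replacing $\bar q_2$ by $\bar r$ in a splitting gives $P_\eta^p\lesssim(1+\tau h_*^2/\mu)P_1^p$.

For the lower bound we choose $\bar q\ne0$ such that
\[
D_1[\bar q]\lesssim h_*^{-2}M[\bar q],\qquad
\langle h_K\bar q,\bar r\rangle^2\lesssim h_*^2\eta^{-1}M[\bar q]\,D_\eta[\bar r]\quad\forall\bar r\in\bar Q_h .
\]
For $k\ge2$, any $\bar q$ supported on one face and orthogonal there to polynomials of degree $k-1$ has these properties. For $k=1$ we have $D_\eta=\eta D_1$, and we take the first nonconstant eigenfunction of $D_1$ relative to $M$. Its eigenvalue is $\simeq h_*^{-2}$, by the Poincar\'e inequality and by testing with a linear function.

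Testing any splitting of $\bar q$ against $\bar q$ now gives $M[\bar q]\lesssim(\mu+\tau h_*^2/\eta)P_\eta^p[\bar q]$. The two trivial splittings give $(\mu+\tau h_*^2)P_1^p[\bar q]\lesssim M[\bar q]$. Finally, $(\mu+\tau h_*^2)/(\mu+\tau h_*^2/\eta)\ge\Theta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Block elimination gives
\[
S[\bar v,\bar q]=A[\bar v+A^{-1}B^\top\bar q]-Z[\bar q],\qquad
S^{-1}[f,g]=A^{-1}[f]-Z^{-1}[g-BA^{-1}f].
\]
Since $BA^{-1}B^\top\le Z$, it follows that
\[
-Z[\bar q]\le S[\bar v,\bar q]\le2A[\bar v]+Z[\bar q],\qquad
|S^{-1}[f,g]|\le2A^{-1}[f]+2Z^{-1}[g].
\]
Also $S[\bar v,0]=A[\bar v]$ and $S^{-1}[0,g]=-Z^{-1}[g]$. By Lemmas~\ref{lem:Z}--\ref{lem:P}, the largest modulus of an eigenvalue is $\simeq\Lambda$ for both preconditioners, and the negative eigenvalues are uniformly bounded. The smallest modulus is $\simeq1$ for $\bar P_1$ and $\simeq\Theta^{-1}$ for $\bar P_\eta$.

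Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j=\lceil\sqrt\Lambda\rceil$, and put
\[
z(\lambda):=1+\frac{2(c_1-\lambda)}{c_2\Lambda},\qquad
\chi(\lambda):=1-\frac{\mathsf T_j(z(\lambda))}{\mathsf T_j(z(0))}.
\]
We have $|\mathsf T_j|\le1$ on $[-1,1]$. For $x\ge0$ we have $\mathsf T_j'(1+x)\ge j^2$ and $\mathsf T_j(1+x)\le e^{j\sqrt{2x}}$. Therefore $c_3\le|\chi|\le c_4$ on both intervals, with $c_3,c_4\simeq1$. Since $\chi(0)=0$, a fixed power of $1-\chi^2/c_4^2$ is the required polynomial.
\end{proof}

\section{Meshes that multiply orthogonal matrices}\label{s:mesh}

From now on $d=3$ and $k=2$. We rescale so that $\nu=1$, $\Omega=(-3N,3N)^3$ with $N$ an integer, and $h\simeq1$. All implied constants are then absolute.

The construction rests on two facts. First, on a double pyramid the divergence constraint forces the normal velocity on the base to be a $C^1$ quadratic spline. This is a form of supersmoothness; cf.\ \cite{Sor}. Second, such splines are sensitive to the positions of vertices, as is known from the Morgan--Scott example \cite{LS}. We analyse them by Wang's method of smoothing cofactors \cite{Wang}.

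\subsection{Planar patches}

Tile the plane by translates of the hexagon with corners $(0,\pm2)$ and $(\pm3,\pm1)$. The centres are $(3i,3j)$ with $i+j$ even, and we call $j$ the \emph{row}. Each slanted side is divided at its midpoint. If $\psi$ is quadratic on both halves of such a side, its \emph{signal} there is the second derivative on the right half minus that on the left half, the side being parametrized by $x_1$. On each slanted side, let $\beta$ be the $C^1$ piecewise quadratic with signal one that vanishes at the endpoints and the midpoint.

We use two kinds of triangulated \emph{patches}, described in the hexagon centred at the origin.
\begin{itemize}
\item A \emph{crossing} with parameter $t$. Draw the six short diagonals. They enclose an inner hexagon with vertices $(\pm2,0)$ and $(\pm1,\pm1)$. Join these six vertices to $(2t,0)$ by edges called spokes. Join each point $(\pm1,\pm1)$ to the nearest midpoint $(\pm\frac32,\pm\frac32)$. The patch consists of all resulting triangles except the two that have a vertical side of the hexagon as an edge.
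\item A \emph{turn}. The line $x_1=0$ cuts the hexagon into two trapezoids. In one of them draw both diagonals, which meet at $(\pm2,0)$. Join this point to the midpoints of the two slanted sides. The patch is this trapezoid.
\end{itemize}
The signals on the lower slanted sides of a patch, ordered from left to right, form $s_{\rm in}$. Those on the upper sides form $s_{\rm out}$. The \emph{transfer matrix} $\Gamma$ is $1$ for a turn, and for a crossing it is
\[
X(t):=\begin{bmatrix}-2t&g(-t)\\g(t)&2t\end{bmatrix},\qquad g(t):=\frac{(1+2t)(1-t)}{1+t}.
\]

In the hexagon, and in each trapezoid, fix an interior point $o$ that lies on no line containing an interior edge of the patch with $t=0$. Fix $t_0\in(0,\frac14]$ so that this remains true for $|t|\le t_0$. We only use such $t$.

\begin{lemma}[Transfer of signals]\label{lem:patch}
On each patch the following hold, uniformly in $t$.
\begin{itemize}
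\item[{\rm(i)}] Every continuous piecewise quadratic $\psi$ satisfies $|s_{\rm out}-\Gamma s_{\rm in}|\lesssim\sum_e\norm{\jump{\partial_n\psi}}_e$, where $e$ runs over the interior edges.
\item[{\rm(ii)}] For every $s_{\rm in}$ there is a $C^1$ piecewise quadratic $\psi$ with $\norm\psi\lesssim|s_{\rm in}|$ that equals $s\beta$ on each slanted side, where $s$ is the corresponding entry of $s_{\rm in}$ or $\Gamma s_{\rm in}$. For a turn, $\psi$ vanishes on the two vertical sides.
\item[{\rm(iii)}] The divergence, from continuous piecewise linear planar fields without boundary conditions to piecewise constants, has a bounded right inverse.
\end{itemize}
\end{lemma}

\begin{proof}
(i) First let $\psi$ be $C^1$. Across an edge with direction $(\sigma_e,1)$ its Hessian jumps, from left to right, by $c_e(1,-\sigma_e)\otimes(1,-\sigma_e)$ for some number $c_e$. Across a horizontal edge only $\partial_2^2\psi$ jumps. At every interior vertex we therefore have
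\begin{equation}\label{eq:vertex}
\sum_{e\text{ below}}c_e(1,\sigma_e)=\sum_{e\text{ above}}c_e(1,\sigma_e).
\end{equation}
Exactly one interior edge ends at each midpoint. The signal there is $\frac{16}9c_e$ for a crossing and $\frac{64}{81}c_e$ for a turn.

In a turn, $\partial_1^2\psi-\partial_2^2\psi$ does not jump across the diagonals. It jumps by $\frac89c_e$ across the other two edges. Their coefficients must agree, so $s_{\rm out}=s_{\rm in}$.

In a crossing, consider the vertex $(\epsilon,\epsilon')$ with $\epsilon,\epsilon'=\pm1$. The spoke has $\sigma=\epsilon'(\epsilon-2t)$, the edge to the midpoint has $\sigma=\epsilon\epsilon'$, and the other two non-horizontal edges have $\sigma=-\epsilon\epsilon'$. Eliminating these two from \eqref{eq:vertex} gives
\begin{equation}\label{eq:spoke}
c_{\rm midpoint}=(1-\epsilon t)\,c_{\rm spoke}.
\end{equation}
Let $a,b$ be the coefficients of the lower left and lower right spokes, and $a',b'$ those of the upper ones. At $(2t,0)$, equation \eqref{eq:vertex} reads
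\[
a+b=a'+b',\qquad(1+2t)(a+a')=(1-2t)(b+b').
\]
Hence
\begin{equation}\label{eq:centre}
a'=-2ta+(1-2t)b,\qquad b'=(1+2t)a+2tb .
\end{equation}
Together with \eqref{eq:spoke} this is $s_{\rm out}=X(t)s_{\rm in}$.

If $\psi$ is only continuous, each Hessian jump differs from the form above by $O(\norm{\jump{\partial_n\psi}}_e)$. The calculation is linear with bounded coefficients, so (i) follows.

(ii) A patch is simply connected. Hessian jumps that are multiples of $n_e\otimes n_e$ are therefore realized by a $C^1$ piecewise quadratic as soon as they sum to zero around each interior vertex. This is three scalar conditions per vertex.

In a crossing, prescribe the jumps from $s_{\rm in}$ using \eqref{eq:spoke} and \eqref{eq:centre}. One condition remains at $(2t,0)$, and we satisfy it with the horizontal spoke to the boundary vertex $(2,0)$. Two conditions remain at each of $(\pm1,\pm1)$, and we satisfy them with the two edges to corners of the hexagon. In a turn, the two remaining conditions are satisfied with one half of each diagonal. This gives a bounded spline with the required signals. Its trace differs from the required trace by a continuous function that is a single quadratic on each of the four sides in question.

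Write this difference in the Bernstein basis on each side. The four middle coefficients can be matched by a combination of $1,x_1,x_2,x_1x_2$ for a crossing, and of $1,x_1,x_2,x_1^2$ for a turn. For a corner of the hexagon or trapezoid, let $l$ be the affine function that equals one there and vanishes at the two neighbouring corners. Then $\max(l,0)^2$ is a $C^1$ spline on the patch, and its trace has only one nonzero Bernstein coefficient, at that corner. These functions match the remaining coefficients.

(iii) Let the piecewise constant $q$ be orthogonal to all divergences. For each vertex, with hat function $\varphi$, we have $\sum_Fq_F|F|\nabla\varphi|_F=0$. At a midpoint this sum has two linearly independent gradients, so $q$ vanishes on both triangles. At each corner of the hexagon or trapezoid only one triangle then remains, and $q$ vanishes there too. This settles the turn. In a crossing, each vertex of the inner hexagon now has two remaining triangles, again with independent gradients. Thus $q=0$. The bound is uniform because $[-t_0,t_0]$ is compact.
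\end{proof}

\begin{lemma}[Rotations]\label{lem:rot}
There is an integer $n_0$ such that every element of $SO(2)$ is a product of $n_0$ matrices $X(t)$ with $|t|\le t_0$.
\end{lemma}

\begin{proof}
Let
\[
Y(t):=X(0)X(t)=\begin{bmatrix}g(t)&2t\\-2t&g(-t)\end{bmatrix},\qquad R:=Y(s)Y(-\varrho s)Y(s).
\]
With $E:=\diag(1,-1)$ we have $\det Y=1$ and $EY^\top E=Y$. Thus $\det R=1$ and $R_{21}=-R_{12}$, so $R$ is a rotation if $R_{11}=R_{22}$.

Since $g(t)=1-2t^2+2t^3+O(t^4)$, the matrix $Y(t)$ is a rotation plus $2t^3E+O(t^4)$. Hence $(R_{11}-R_{22})/s^3$ is analytic and equals $4(2-\varrho^3)$ at $s=0$. The implicit function theorem gives $\varrho(s)$, with $\varrho(0)=2^{1/3}$, for which $R$ is a rotation. Along this curve $R_{12}=2(2-2^{1/3})s+O(s^2)$, so all sufficiently small rotations occur. Every rotation is a fixed power of a small one.
\end{proof}

\subsection{Double pyramids}

Place a patch in the plane $x_3=0$ and join each of its triangles to the two points $(o,\pm\frac12)$. The resulting tetrahedra form the \emph{double pyramid} $\mathcal B$ of the patch.

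\begin{lemma}\label{lem:pyr}
{\rm(i)} If $v$ is a continuous piecewise quadratic field on $\mathcal B$, then the signals of $v_3$ on the patch satisfy $|s_{\rm out}-\Gamma s_{\rm in}|\lesssim\norm{\nabla\cdot v}_{\mathcal B}$.

{\rm(ii)} If $\psi$ is a $C^1$ piecewise quadratic on the patch, then there is a continuous, divergence-free, piecewise quadratic $v$ on $\mathcal B$ with $v=(0,0,\psi)$ on the patch and $\norm v_{\mathcal B}\lesssim\norm\psi$.
\end{lemma}

\begin{proof}
For an interior edge $e$ of the patch, let $l$ be the signed distance to its line in the plane. Let $n_e:=(\nabla l,0)$ and $\delta:=l(o)$, so that $|\delta|\simeq1$. The faces that join $e$ to the two apexes lie in the planes $l=\pm2\delta x_3$.

(i) Across these faces $\nabla v$ jumps by $a^\pm\otimes(n_e\mp2\delta e_3)$ for some vector functions $a^\pm$. On $e$, both $a^+$ and $a^-$ equal the jump of $\partial_{n_e}v$ within the plane $x_3=0$. Taking traces and subtracting gives
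\[
\jump{\nabla\cdot v}^--\jump{\nabla\cdot v}^+=4\delta\,\jump{\partial_{n_e}v_3}\qquad\text{on }e .
\]
Now use an inverse inequality and Lemma~\ref{lem:patch}(i).

(ii) Let $\psi_F$ be the polynomial that represents $\psi$ on the triangle $F$. By Lemma~\ref{lem:patch}(iii) there is a continuous piecewise linear planar field $y$ with $\nabla\cdot y=\psi_F(o)$ on each $F$ and $\norm y\lesssim\norm\psi$. Extend $y$ piecewise linearly to $\mathcal B$, with value zero at the apexes. On the two tetrahedra with base $F$ set
\[
(v_1,v_2):=8x_3\,y,\qquad v_3:=\psi_F(x_1,x_2)-4x_3^2\,\psi_F(o).
\]
Then $\nabla\cdot v=0$. Across $e$ the polynomials $\psi_F$ differ by a multiple of $l^2$. The expressions for $v_3$ therefore differ by a multiple of $l^2-4\delta^2x_3^2$, which vanishes on both faces. Hence $v$ is continuous.
\end{proof}

\subsection{The family of meshes}\label{ss:family}

Let $m\ge4$ and $T\ge2$ be even. For $-m\le i<m$, \emph{wire} $i$ is the sequence of slanted sides whose midpoints lie on $x_1=3i+\frac32$. The hexagon with centre $(3i,3j)$ acts on wires $i-1$ and $i$, either by one crossing or by two turns.

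\paragraph{Layers.} Consider a matrix $Q\in SO(2m)$ that rotates some pairs of coordinates $(i-1,i)$, with all $i$ of the same parity, and fixes the other coordinates. We realize $Q$ by a \emph{layer} of $2n_0+4$ rows. In the two odd rows among the first four, we place crossings with $t=0$ at all odd $|i|<m$. Their effects cancel, and their purpose is to leave openings between the patches. In the next $2n_0$ rows we place $n_0$ crossings on each rotated pair, as in Lemma~\ref{lem:rot}. Everywhere else the $2m$ wires pass through turns. The product of the transfer matrices is $Q$.

\paragraph{Strips.} Parallel Givens elimination \cite{SK} writes every matrix in $SO(p)$ as a product of $2p-3$ matrices of this form, with a pattern of pairs that depends only on $p$. Entry $(i,j)$, $i>j$, is eliminated with rows $i-1$ and $i$ at step $p-i+2j-1$.

Given $U_1,\dots,U_T\in SO(m)$, stack layers as follows for $j=1,\dots,T$. First apply $U_j$ to the left $m$ wires if $j$ is odd, and to the right $m$ wires if $j$ is even. Then exchange the two groups of wires. The exchange lies in $SO(2m)$ because $m$ is even, and we fix one factorization of it. The resulting \emph{strip} has $L\le6mT$ layers, whose matrices satisfy
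\begin{equation}\label{eq:strip}
Q_L\cdots Q_1=\diag(U_T\cdots U_1,\,I).
\end{equation}
Only the parameters $t$ depend on the $U_j$. Those that depend on odd $j$ belong to hexagons in $x_1\le0$, and those that depend on even $j$ to hexagons in $x_1\ge0$.

If $mT$ is at most a small multiple of $N$, we can place $\simeq N/(mT)$ strips along the line $x_1=0$ in the square $(-3N,3N)^2$. We keep them at least two rows apart and away from the boundary. We repeat this arrangement in each plane $x_3=j$ with $j$ odd and $|j|\le3N-3$. This gives
\begin{equation}\label{eq:J}
J\simeq N^2/(mT)
\end{equation}
strips. Strip $s$ receives its own matrices $U_{j,s}$, and $\omega=(\omega_-,\omega_+)$ is as in Theorem~\ref{thm:prod}.

\paragraph{The coarse mesh.} Restrict the tiling to the square, and cut each hexagon that contains a turn into its two trapezoids. Use this partition into convex polygons in every plane $x_3=j\in\mathbb Z$, $|j|\le 3N$. Triangulate the polygons that carry a patch as above. Triangulate all others by joining their corners and slanted midpoints to the centroid.

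Between consecutive planes the polygons define prisms. Divide each vertical rectangle over an edge by its two diagonals. Then join the boundary triangles of each prism to an interior point at half height. For a prism that has a patch in its top or bottom, take this point above or below $o$; otherwise take the centroid. The resulting conforming mesh contains the double pyramid of every patch. We call the tetrahedra of the double pyramids \emph{rigid} and all others \emph{free}. Different double pyramids have no common face.

\paragraph{The mesh $\Th(\omega)$.} Rigid tetrahedra are not refined. Divide each face between two free tetrahedra into three at its barycentre. Join the boundary triangles of each free tetrahedron to its barycentre. Finally, divide each of these pieces into four at its own barycentre.

The connectivity of $\Th(\omega)$ does not depend on $\omega$. Up to translation its cells belong to finitely many nondegenerate families parametrized by $t\in[-t_0,t_0]$. Hence all diameters and inradii are $\simeq1$.

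\begin{lemma}[Correction in the free tetrahedra]\label{lem:free}
Let $y\in H_0(\operatorname{div},\Omega)$ be piecewise quadratic on the coarse mesh and divergence-free on the rigid tetrahedra. Then there is a $v'\in V_h\cap[H^1_0(\Omega)]^3$ that vanishes on the rigid tetrahedra and satisfies $\nabla\cdot(y+v')=0$ and $\norm{v'}\lesssim\norm y$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Call two free tetrahedra adjacent if they share a face. The free tetrahedra of a prism form a connected set, and neighbouring prisms are connected through their vertical walls. The two sides of a plane are connected through the triangles omitted from each crossing. Every patch lies within a bounded distance of a crossing, because of the first four rows of its layer. The free tetrahedra that share a face with a given double pyramid can therefore be joined by paths of bounded length.

The fluxes of $y$ through the boundary faces of a double pyramid sum to zero, so they can be balanced by fluxes along these paths. Each face lies on boundedly many paths. The flux through a face between free tetrahedra can be changed at will by the hat function of its barycentre times its normal. We use these functions to cancel the flux of $y$ through each such face and to add the path fluxes. The corrected field has zero net flux out of every coarse tetrahedron.

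\textbf{Step 2.} Fix a free tetrahedron and consider its pieces before the last subdivision. We claim that the vector-valued quadratic bubbles of its interior edges can produce any net fluxes out of the pieces that sum to zero. Suppose that a piecewise constant $q$ is orthogonal to their divergences.

Three pieces surround the edge from the centre to the barycentre of a divided face. The integrals of the gradient of its bubble over these pieces span a plane and sum to zero. So $q$ has the same value on all three, and it is constant on the cone over each original face. Three such cones surround the edge to an original vertex, and the same argument shows that $q$ is constant. This proves the claim, and we use it to make the net flux out of each piece zero.

\textbf{Step 3.} On the barycentric subdivision of a tetrahedron, the divergence maps continuous piecewise quadratic fields with zero boundary values onto discontinuous piecewise linears with zero mean \cite[Theorem 3.1]{GN}. This removes the remaining divergence. All three steps are local and bounded by shape regularity.
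\end{proof}

\subsection{The signals of an HDG solution}

Let $\mathcal E:V_h\to V_h\cap[H^1_0(\Omega)]^3$ be nodal averaging. By \cite{KP},
\begin{equation}\label{eq:avg}
\norm{\nabla(u-\mathcal Eu)}\lesssim\norm{u-\bar u}_\partial\qquad\forall\bu\in V_h\times\bar V_h .
\end{equation}
Let $\Xi u$ collect the signals of $(\mathcal Eu)_3$ at the beginning of each strip and at the end of each layer. On one strip this is a vector $\xi=(\xi_0,\dots,\xi_L)$ with $\xi_j\in\mathbb R^{2m}$. Define, strip by strip,
\[
(\mathcal L\xi)_j:=\xi_j-Q_j\xi_{j-1}\quad(1\le j\le L),\qquad
\mathcal M:=(1+\tau)I+\eta\,\mathcal L^\top\mathcal L .
\]
For a vector $f$, let $u$ be the cell velocity of the solution of \eqref{eq:hdg} with right-hand side $v\mapsto f\cdot\Xi v$. Set $\mathcal Kf:=\Xi u$.

\begin{theorem}\label{thm:embed}
If $1+\tau\le\eta$, then $\mathcal K+\eta^{-1}I\simeq\mathcal M^{-1}$ as quadratic forms, uniformly in $N$, $m$, $T$, $\omega$, $\tau$, and $\eta$.
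\end{theorem}

\begin{proof}
Let $\mathcal Z$ consist of those $\bu$ for which $u\in H_0(\operatorname{div},\Omega)$ is divergence-free. This is the kernel of $b_h$, so
\begin{equation}\label{eq:K}
\mathcal K[f]=\sup_{\bu\in\mathcal Z}\frac{(f\cdot\Xi u)^2}{d_h(\bu,\bu)} .
\end{equation}

\textbf{Step 1.} Let $\bu\in\mathcal Z$. Signals are local and vanish on constants. Hence $|\Xi u|\lesssim\min\{\norm u,\norm{\nabla\mathcal Eu}\}$, and $(1+\tau)|\Xi u|^2\lesssim\tnorm{\bu}^2$. A layer has boundedly many rows, so Lemma~\ref{lem:pyr}(i) and \eqref{eq:avg} give
\[
\eta|\mathcal L\Xi u|^2\lesssim\eta\norm{\nabla\cdot\mathcal Eu}^2\lesssim\eta\norm{u-\bar u}_\partial^2\lesssim\tnorm{\bu}^2 .
\]
Thus $\mathcal M[\Xi u]\lesssim\tnorm{\bu}^2$, and $\mathcal K\lesssim\mathcal M^{-1}$ by \eqref{eq:K}. Since $\mathcal M\le5\eta I$, we also have $\eta^{-1}I\lesssim\mathcal M^{-1}$.

\textbf{Step 2.} Let $\xi$ be arbitrary. In layer $j$, propagate $\xi_{j-1}$ through the rows by the transfer matrices. Lemmas~\ref{lem:patch}(ii) and~\ref{lem:pyr}(ii) give a divergence-free field $v_{\mathcal B}$ on each double pyramid, with $\sum_{\mathcal B}\norm{v_{\mathcal B}}^2\lesssim|\xi|^2$. These fields agree wherever two double pyramids meet, except on the slanted sides between layers. There they differ by an entry of $\mathcal L\xi$ times $\beta e_3$.

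Let $v$ be the continuous quadratic field on the coarse mesh obtained by averaging the $v_{\mathcal B}$ at the nodes of rigid tetrahedra and setting all other nodal values to zero. Let $w$ be the quadratic BDM field on the coarse mesh that equals $v_{\mathcal B}-v$ on each $\mathcal B$ and whose other degrees of freedom vanish. Then
\[
\norm v\lesssim|\xi|,\qquad\norm w+|\Xi v-\xi|\lesssim|\mathcal L\xi| .
\]
Apply Lemma~\ref{lem:free} to $y=v+w$. Set $u:=v+w+v'$, and let $\bar u$ be the trace of the continuous field $v+v'$. Then $\bu\in\mathcal Z$, $u-\bar u=w$ on cell boundaries, and $\Xi v'=0$. Inverse inequalities give
\[
\tnorm{\bu}^2\lesssim(1+\tau)|\xi|^2+\eta|\mathcal L\xi|^2=\mathcal M[\xi],\qquad
|\Xi u-\xi|^2\lesssim\eta^{-1}\mathcal M[\xi].
\]
By \eqref{eq:K}, $(f\cdot\xi)^2\lesssim(\mathcal K[f]+\eta^{-1}|f|^2)\,\mathcal M[\xi]$. Taking the supremum over $\xi$ completes the proof.
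\end{proof}

\section{The lower bound}\label{s:lower}

We represent all operators in nodal bases, which are indexed in the same way for every $\omega$. The reduced matrix $S(\omega)$ is invertible on the fixed subspace of vectors whose pressure entries sum to zero, and we work on that subspace.

\begin{definition}
A family $H(\omega)$ is a \emph{uniform solver} if for each $\omega$ there is a norm with $N^{-5}|x|\le\norm x_\omega\le N^5|x|$ in which $\norm{I-H(\omega)S(\omega)}_\omega\le\frac12$.
\end{definition}

The exponent $5$ here and the exponent $10$ below may be replaced by larger constants. There are $\simeq N^2$ unknowns next to the plane $x_1=0$. A setup cost of $\ell N^2$ thus corresponds to $O(\ell)$ bits per interface unknown.

\begin{theorem}\label{thm:lower}
Let $d=3$, $k=2$, $\nu=1$, and $\Omega=(-3N,3N)^3$ with $N$ sufficiently large. Let $\eta_0\le\eta\le N^2$, $0<\tau\le\eta$, and $\ell\ge1$. There is a family of meshes $\Th(\omega)$ with common connectivity and with diameters and inradii $\simeq1$, in which $\omega_\pm$ affects only cells in $\pm x_1\ge0$, such that the following hold.
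\begin{itemize}
\item[{\rm(i)}] Every uniform solver with setup cost $\ell N^2$ and width $N^{10}$ has depth
\[
r\gtrsim\frac{\sqrt\Lambda}{\ell\,\log^3N}.
\]
\item[{\rm(ii)}] A polynomial iteration with the preconditioner $\bar P_1$ of one fixed mesh of the family is a uniform solver with setup cost $0$, width $O(N^3)$, and depth $O(\sqrt\Lambda)$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1 (choice of the family).} Put $\Lambda':=\eta/(1+\tau)$, so that $\Lambda'\simeq\Lambda$. Let $m$ be the least even integer with $m\ge C_0\ell$. Let $T$ be the largest even integer with
\[
6mT+1\le c_0\sqrt{\Lambda'} .
\]
Since $\Lambda'\le N^2$, we can fix $c_0\le1$ so that the strips of Section~\ref{ss:family} fit in the cube. By \eqref{eq:J}, $\alpha JT\gtrsim mN^2$. We fix $C_0\ge4$ so large that $\ell N^2\le\alpha JT/2$.

If $T<2$, then $\sqrt\Lambda\lesssim\ell$ and (i) is trivial; in that case we take the single mesh without patches. Otherwise $T\simeq\sqrt\Lambda/\ell$, $1+\tau\le\eta$, and $L+1\le\sqrt{\Lambda'}$.

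\textbf{Step 2 (the products are blocks of $\mathcal M^{-1}$).} On one strip, the orthogonal substitution $\xi_j=Q_j\cdots Q_1\zeta_j$ turns $\mathcal M$ into $(1+\tau)(I+\Lambda'\Delta_L)\otimes I$. Here $\Delta_L$ is the graph Laplacian of a path with $L+1$ vertices. Its nonzero eigenvalues are
\[
4\sin^2\frac{\pi i}{2(L+1)}\ge\frac{4i^2}{(L+1)^2},\qquad1\le i\le L,
\]
and its normalized eigenvectors have entries of modulus at most $(2/(L+1))^{1/2}$. Separating the constant eigenvector gives
\[
\big((I+\Lambda'\Delta_L)^{-1}\big)_{L,0}\ge\frac1{L+1}\Big(1-\sum_{i\ge1}\frac1{2i^2}\Big)\ge\frac1{6(L+1)} .
\]
By \eqref{eq:strip}, the $(L,0)$ block of $\mathcal M^{-1}$ on strip $s$ is $\vartheta\diag(W_s,I)$. The number $\vartheta\gtrsim N^{-3}$ does not depend on $s$ or $\omega$.

\textbf{Step 3 (a solver approximates $\mathcal K$).} Each cell depends on at most one of $\omega_\pm$. Hence $S$ and the matrices of the local solvers are sums of two one-sided matrices. The same is true of $\mathcal M$, while $\Xi$ is independent of $\omega$. All these matrices have norm $N^{O(1)}$.

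By the discrete Poincar\'e inequality and $\tau\le\eta\le N^2$,
\begin{equation}\label{eq:poly}
N^{-4}|x|^2\lesssim\bar P_1[x]\lesssim N^2|x|^2 .
\end{equation}
Theorem~\ref{thm:sharp} then gives $\norm{S^{-1}}_2\lesssim N^4$.

Let $H$ be a uniform solver as in (i). Starting from zero, $j$ steps of $x\leftarrow x+H(f-Sx)$ approximate $S^{-1}$ with error $O(2^{-j}N^{14})$ in the spectral norm. The matrix $\mathcal K$ is applied by applying $\Xi^\top$, condensing, applying $S^{-1}$, recovering the cell velocity, and applying $\Xi$. With $j=O(\log N)$ we obtain a family $\widetilde{\mathcal K}$ of depth $O(r\log N)$ with $\norm{\widetilde{\mathcal K}-\mathcal K}_2\le N^{-3}$.

\textbf{Step 4 (a solver approximates the products).} By Theorem~\ref{thm:embed} there are absolute constants $\theta,c>0$ such that $I-\theta(\mathcal K+\eta^{-1}I)\mathcal M$ has norm at most $1-2c$ in the $\mathcal M$-norm. Since $\norm{\mathcal M}_2\le5N^2$, replacing $\mathcal K$ by $\widetilde{\mathcal K}$ leaves the norm at most $1-c$ for large $N$. Therefore $O(\log N)$ steps of this preconditioned Richardson iteration approximate $\mathcal M^{-1}$ to within $N^{-6}$.

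Divide the result by $\vartheta$. By Step 2 and $\alpha\le N^2$, it contains blocks within $1/(4\alpha)$ of all the $W_s$. By the composition rule it has setup cost $\ell N^2$, depth $O(r\log^2N)$, and width $O(N^{10})$. Theorem~\ref{thm:prod} gives $r\log^3N\gtrsim T$, which is (i).

\textbf{Step 5 (the upper bound).} Any two meshes of the family are related by a uniformly bi-Lipschitz map that is affine on each cell. Composition with this map preserves nodal values. It changes each term of $\tnorm{\cdot}^2$, $M$, and $D_1$ by a bounded factor. The matrices $\bar P_1(\omega)$ are thus uniformly equivalent to a fixed one, $\bar P_*$.

By the min-max principle, the eigenvalues of $\bar P_*^{-1}S(\omega)$ lie in one set of the form given in Theorem~\ref{thm:sharp}. Define $H$ by $I-HS=\phi(\bar P_*^{-1}S)$. This family needs no setup and has depth $O(\sqrt\Lambda)$. It is a uniform solver in the $\bar P_*$-norm, by \eqref{eq:poly}.
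\end{proof}

In terms of eigenvalue bounds the result reads as follows.

\begin{corollary}\label{cor}
On the family of Theorem~\ref{thm:lower}, let $G(\omega)$ be symmetric positive definite with Euclidean condition number at most $N^{10}$, setup cost $\ell N^2$, depth $\rho$, and width $N^{10}$. If every eigenvalue $\lambda$ of every $G(\omega)S(\omega)$ satisfies $0<a\le|\lambda|\le a'$, then
\[
\frac{a'}{a}\gtrsim\frac{\sqrt\Lambda}{\rho\,\ell\log^3N}.
\]
\end{corollary}

\begin{proof}
A scaled Chebyshev polynomial in $\lambda^2$ of degree $O(a'/a)$ equals one at zero and has modulus at most $1/2$ for $a\le|\lambda|\le a'$. It defines a uniform solver of depth $O(\rho a'/a)$ in a multiple of the $G^{-1}$-norm. The proof of Theorem~\ref{thm:lower}(i) is unchanged for width $O(N^{10})$.
\end{proof}

\begin{remark}
Take $\tau=1$ and $\eta=N^2$. If $\rho$ and $\ell$ are polylogarithmic, the corollary gives $a'/a\ge\eta^{1/2-o(1)}$. This covers, for example, a V-cycle with bounded stencils and Jacobi or multicolour patch smoothers, provided that its setup exchanges $O(N^2)$ numbers of $O(\log N)$ bits in total. It also applies to face norms. If a face norm satisfies the hypotheses of \cite[Theorem 1]{HLR26} on this family with constants independent of $\eta$, and its matrix is polynomially conditioned, then its inverse cannot be applied with polynomial width and polylogarithmic $\rho$ and $\ell$.
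\end{remark}

\begin{remark}
The same meshes give a bound for nearly incompressible elasticity with continuous quadratic tetrahedra, that is, for $(\varepsilon(u),\varepsilon(v))+\eta(\nabla\cdot u,\nabla\cdot v)$ with Dirichlet conditions and $\eta_0\le\eta\le N^2$. Theorem~\ref{thm:embed} holds for this form with $\tau=0$. In Step 1 of its proof use Korn's inequality. In Step 2 use the continuous field $v+v'$, whose divergence is $-\nabla\cdot w$. The proof of Theorem~\ref{thm:lower}(i) then applies without condensation. The matrix is now positive definite, so a polynomial of degree $O(\sqrt{a'/a})$ suffices in Corollary~\ref{cor}. This gives $a'/a\gtrsim\eta/(\rho\ell\log^3N)^2$.
\end{remark}

\section{Conclusions}\label{s:concl}

For fixed degree $k\ge2$, the factor $\eta^3$ in the analysis of \cite{HLR26} overestimates a condition number whose worst case is of order $\eta$. For small time steps this growth is caused by the penalty in the pressure Laplacian and is easily removed. The remaining cost of $\sqrt\Lambda$ iterations belongs to the linear system. For quadratic elements on general shape-regular tetrahedral meshes and $\eta\lesssim h^{-2}$, no linear solver with polylogarithmic setup communication per interface unknown improves on it by more than logarithmic factors.

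The lower bound is asymptotic and concerns the worst case over a family of meshes. It does not exclude robust solvers on special meshes, or direct solvers that exchange much more data during setup. It bounds convergence estimates that hold across the family, and does not bound an individual MINRES run, whose coefficients adapt to the mesh and the right-hand side. We do not know whether a similar barrier exists for cubic elements on tetrahedra.

\end{document}
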